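# Three Categories per Covariate — Identifying a Logistic Regression from One-Way Tables with Analytic Covariate Densities and Generic Cutpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Published studies often report a binary outcome only against categorized covariates, one covariate at a time. Together with an unlabeled survey, such tables can be used to fit a logistic regression in the original continuous covariates, provided that they determine the coefficients. We ask how many categories this takes.

Suppose that the $p$ covariates are continuous or binary, with finite second moments and a known positive density that satisfies an analyticity condition. We prove that three categories per continuous covariate identify any given coefficient vector at almost every choice of cutpoints. With $p+4$ categories, almost every choice identifies all coefficient vectors simultaneously. For $p\ge3$, neither number can be lowered.

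For Gaussian covariates, two categories suffice for all coefficients and cutpoints exactly when the covariates are independent. They also suffice for independent log-concave covariates. In that case, with bounded coefficient norm, non-extreme cutpoints and a survey at least as large as the cohort, tables from $m\ge p$ subjects attain the minimax rate $\sqrt{p/m}$ of the individual records.

## 1. Introduction

Outcomes that require long follow-up are seldom recorded in population surveys, and HIV recency status is an example. Surveys measure the relevant biomarkers, but the time of infection is known only in cohort studies, whose results are published as tables. Sheng et al. (2021) combined the two sources. They fitted a logistic regression in the continuous biomarkers by matching its average prediction in each table cell to the published proportion. Their large-sample theory assumes, as Condition A2, that no other coefficient vector produces the true cell probabilities.

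This assumption is most delicate for one-way tables, which cross the outcome with a single categorized covariate. A table with two categories for each of $p$ covariates gives $p+1$ equations for $p+1$ coefficients. The equations are nonlinear, however, and none describes how the covariates act jointly. In this article we determine how many categories guarantee a unique solution.

Without categorization, the answer is classical. The moments $E(Y)$ and $E(YX)$ determine a logistic regression, just as they determine a threshold function (Chow, 1961). Similarly, aggregation loses nothing when the model uses the covariates only through the tabulated categories (Chen et al., 2023). Categorized tables do not reveal $E(YX)$, so these arguments do not apply here. Kundu, Tang and Chatterjee (2019) combine reduced models with a reference sample by the generalized method of moments, where uniqueness is a hypothesis. Huang, Qin and Huang (2026) compare summaries when labeled individual records are also available.

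The closest general result is due to Sontag (1996, 2002); see Alberti et al. (2026) for recent developments. In an analytic family with $r$ parameters, $r+1$ generic experiments distinguish a given parameter as well as all experiments do, and $2r+1$ do so for all parameters at once. If an experiment is one cutpoint per covariate, these counts correspond to $p+3$ and $2p+4$ categories. We adapt Sontag's dimension count and reduce the numbers to $3$ and $p+4$, both sharp. The additional idea is that every covariate whose cutpoints cannot separate two models gives an exact equation in $E(YX)$, which removes one dimension from the set of competing models.

Section 2 gives the two thresholds, and Section 3 studies dichotomized covariates. Section 4 returns to the HIV recency tables, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Identifying a logistic regression from one-way tables

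We first describe what each data source provides. We then state the sufficient numbers of categories and their sharpness. Finally, we consider cutpoints that are fixed in advance.

### 2.1. Models for the two data sources

Let $X_1,\dots,X_q$ be continuous, with $1\le q\le p$, and let $X_{q+1},\dots,X_p$ be binary. Write $\bar X=(1,X_1,\dots,X_p)^T$ and $\sigma(t)=1/(1+e^{-t})$. The model is

$$P(Y=1\mid X)=F_\beta(X)=\sigma(\beta^T\bar X),\qquad \beta=(\beta_0,\dots,\beta_p)^T\in\mathbb R^{p+1}.$$

The unlabeled survey provides the distribution of $X$, which we regard as known when discussing identification.

The table for a continuous $X_j$ has $K_j\ge2$ categories, defined by cutpoints $c_{j1},\dots,c_{j,K_j-1}$. Let $c$ be the vector of all cutpoints. Each binary covariate is tabulated at its two values. For every cell $C$, the two sources together provide

$$P(Y=1,X\in C)=E[F_\beta(X)1\{X\in C\}].\tag{1}$$

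Two coefficient vectors *produce the same tables* if they agree in (1) for every cell. We call $\beta^*$ *identified* if no other vector in $\mathbb R^{p+1}$ produces the same tables. This is Condition A2 of Sheng et al., applied to all the tables together. Identification is *uniform* if every $\beta^*$ is identified.

### 2.2. Number of categories

We use two conditions.

- **C1.** $X$ has finite second moments and a positive density $f$ on $\mathbb R^q\times\{0,1\}^{p-q}$.
- **C2.** For each $j\le q$ and $t\in\mathbb R$, the functions $x_j\mapsto f(x)$ extend holomorphically to a common complex disc around $t$. On this disc they are bounded by a function $\Psi(x_{-j})$ with $\int(1+\|x_{-j}\|)\Psi(x_{-j})\,dx_{-j}<\infty$.

**Remark.** No independence is required. A nondegenerate Gaussian density, continued to $|\operatorname{Im}x_j|\le1$, is bounded by a constant times the marginal density of $x_{-j}$. Hence C2 holds for finite Gaussian mixtures. It also holds for any square-integrable vector whose continuous coordinates include an independent nondegenerate Gaussian error. Multiplying the density by a positive trigonometric polynomial and renormalizing preserves both conditions.

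**Theorem 1.** Assume C1 and C2.

(a) Fix $\beta^*$, and let $K_j\ge3$ for all $j\le q$. For Lebesgue-almost every $c$, the vector $\beta^*$ is identified and the Jacobian of the probabilities (1) at $\beta^*$ has rank $p+1$.

(b) Let $K_j\ge p+4$ for all $j\le q$. For almost every $c$, identification is uniform.

See Appendix A1 for the proof.

By part (a), Condition A2 holds with probability one if two cutpoints per continuous covariate are drawn from any joint density. This is true however large $p$ is and however strongly the covariates are dependent. The exceptional cutpoints may depend on $\beta^*$, and part (b) gives the cost of removing that dependence.

**Theorem 2.** Let $p\ge3$. In each case below, there are a distribution satisfying C1 and C2 and a nonempty open set of cutpoints for $X_1$ on which the stated failure occurs. It occurs whatever the categories of the other covariates.

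(a) If $q=p$ and $K_1=2$, then $\beta^*=0$ is not identified.

(b) If $q=p$ and $K_1\le p$, then identification is not uniform.

(c) If $q=1$ and $K_1\le p+3$, then identification is not uniform.

See Appendix A2 for the proof.

Parts (a) and (c) show that $3$ and $p+4$ are the exact thresholds. In part (a), dichotomizing one covariate makes a non-null model indistinguishable from no association, even if all other covariates are tabulated arbitrarily finely. Part (b) shows that the linear growth is not caused by binary covariates. With $p$ continuous covariates, a uniform guarantee requires at least $p^2$ generic cutpoints in total, while $2p$ suffice for a given $\beta^*$.

### 2.3. Cutpoints fixed in advance

Adding categories does not turn "almost every" into "every". The next result also allows multi-way tables. Each such table cross-classifies a subset of the covariates, with at least one cutpoint for each of them.

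**Theorem 3.** Let all covariates be continuous, and fix finitely many tables and their cutpoints.

(a) If one table cross-classifies all $p$ covariates, identification is uniform under every positive density.

(b) Otherwise, for every $\beta^*$ there is a finite Gaussian mixture under which $\beta^*$ is not identified.

See Appendix A3 for the proof.

## 3. Dichotomized covariates

In this section all covariates are continuous, and each has a single cutpoint $c_j$. We first give a class of distributions for which this is enough, together with an estimation rate. We then settle the Gaussian case.

### 3.1. Independent log-concave covariates

We replace C1 and C2 by the following condition.

- **C3.** The $X_j$ are independent, with log-concave densities, mean zero and variance one. For some $\kappa>0$ and all $j$, $\kappa\le P(X_j>c_j)\le1-\kappa$.

Put $g_j=1\{X_j>c_j\}-P(X_j>c_j)$. The tables are equivalent to one mean and $p$ covariances,

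$$T(\beta)=\big(E F_\beta,\ E[F_\beta g_1],\dots,E[F_\beta g_p]\big)^T.$$

The tables of $m$ independent subjects give $\hat T$, which consists of the sample mean of $Y$ and its sample covariances with the indicators $1\{X_j>c_j\}$. A survey of $n$ independent subjects from the same population gives $T_n(\beta)$, defined in the same way with $F_\beta(X)$ in place of $Y$. Let $\hat\beta$ minimize $\|T_n(\beta)-\hat T\|$ over the Euclidean ball $\|\beta\|\le B$.

**Theorem 4.** Assume C3. Below, $C$ depends only on $B$ and $\kappa$.

(a) Identification is uniform.

(b) If $\|\beta\|,\|\tilde\beta\|\le B$, then $\|\beta-\tilde\beta\|\le C\|T(\beta)-T(\tilde\beta)\|$.

(c) If $\|\beta^*\|\le B$, then $E\|\hat\beta-\beta^*\|\le C(\sqrt{p/m}+\sqrt{p/n})$.

(d) If $m\ge p$, every estimator has worst-case expected error at least $\frac14\min(1,B)\sqrt{p/m}$ over the ball. This holds even with the $m$ individual records and the distribution of $X$ available.

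See Appendix A4 for the proof.

Thus, for $n\ge m\ge p$, reducing the labeled data to $p$ two-by-two tables costs only a factor that does not depend on the dimension.

### 3.2. Correlated Gaussian covariates

**Theorem 5.** Let $X$ be a nondegenerate Gaussian vector. Dichotomized tables give uniform identification at all cutpoints if and only if the covariates are independent. If they are dependent, some $\beta^*$ is unidentified on a nonempty open set of cutpoints. For $p=2$, this can be arranged so that the competing vector $\tilde\beta$ satisfies $\tilde\beta_2\beta_2^*<0$.

See Appendix A5 for the proof.

The failure depends on the link. Under a probit link, the tables give the tetrachoric correlations between the latent response and the Gaussian covariates. These and the prevalence determine the coefficients.

## 4. Implications for the HIV recency tables

The bivariate table used by Sheng et al. (2021) has four cells that meet at optical density $1.5$ and viral load $1000$. The proof of Theorem 3(a) uses only the cells around one vertex. Their model in optical density and log viral load therefore satisfies Condition A2 whenever the interiors of these four cells have positive probability.

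Their larger models include covariates that appear in no table, and our positive results do not cover those. No general guarantee is possible there. If an untabulated covariate is symmetric about zero and independent of the others, changing the sign of its coefficient changes no table. Under C1 and C2, Theorem 1 says what additional reporting would suffice: a one-way table for each covariate, with two generic cutpoints for each continuous one.

## 5. Discussion

We have found the exact numbers of categories that guarantee identification under C1 and C2 at almost every choice of cutpoints. For $p\ge3$ they are three for a given coefficient vector and $p+4$ for all vectors at once.

Several limitations remain. First, Theorem 1 does not certify a particular choice of cutpoints, such as the population tertiles. Second, our quantitative stability bound requires independence. Third, the examples in Theorem 5 may involve large coefficients and cutpoints in the tails. Finally, when all covariates are continuous, we have located the uniform threshold only between $p+1$ and $p+4$.

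## Appendix

For a given $\beta$, put $w=\sigma'(\beta^T\bar X)$ and $W=Ew$. A subscript $w$ refers to the distribution of $X$ reweighted by $w/W$.

### A1. Proof of Theorem 1

**Regularity.** For $j\le q$, let $G_j(\beta,t)=E[F_\beta(X)1\{X_j>t\}]$. This function is $C^1$, and

$$\partial_tG_j(\beta,t)=-\int F_\beta(t,x_{-j})f(t,x_{-j})\,dx_{-j}.$$

Both $\sigma$ and $\sigma'$ are holomorphic and bounded on $|\operatorname{Im}z|\le1$. For bounded $\beta$ and $t$ in a small complex disc, C2 therefore dominates the integrand and its $\beta$-gradient. The integral and its gradient are thus jointly continuous, and holomorphic in $t$. It follows that $G_j$ and $\nabla_\beta G_j$ are real analytic in $t$. By Cauchy's formula, every $\partial_t^rG_j$ is $C^1$ in $(\beta,t)$.

**Competing models lie on small manifolds.** The map $M(\beta)=E[F_\beta(X)\bar X]$ has the positive definite Jacobian $E[w\bar X\bar X^T]$. It is therefore injective and a local $C^1$ diffeomorphism.

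Suppose that $\beta\ne\tilde\beta$ produce the same tables. Write $\xi=(\beta,\tilde\beta)$ and

$$D_j(\xi,t)=G_j(\tilde\beta,t)-G_j(\beta,t),\qquad J=\{j\le q:D_j(\xi,\cdot)\not\equiv0\}.$$

Then

$$M_i(\tilde\beta)=M_i(\beta)\quad\text{for all }i\in\{0,\dots,p\}\setminus J.\tag{2}$$

For $i=0$ and for binary $X_i$, this is read from the tables. For continuous $X_i$, the identity $D_i\equiv0$ means $E[F_{\tilde\beta}-F_\beta\mid X_i]=0$, which gives (2). Since $M$ is injective, $J$ is nonempty.

For each nonempty $J$, equations (2) define a $C^1$ manifold $\mathcal M_J$. In part (a) we hold $\beta=\beta^*$, and its dimension is $|J|$. In part (b) both vectors vary, and its dimension is $p+1+|J|$.

**Counting dimensions.** Each $c_{jk}$ with $j\in J$ is a zero of the nonzero analytic function $D_j(\xi,\cdot)$. It has a finite order $r_{jk}\ge1$, so

$$\partial_t^{r_{jk}-1}D_j(\xi,c_{jk})=0,\qquad \partial_t^{r_{jk}}D_j(\xi,c_{jk})\ne0.\tag{3}$$

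Fix $J$ and the orders. By the implicit function theorem, the solutions of (3) with $\xi\in\mathcal M_J$ are locally graphs on which $c_J=(c_{jk})_{j\in J}$ is a $C^1$ function of $\xi$. The possible $c_J$ therefore lie in countably many $C^1$ images of open subsets of $\mathcal M_J$. They form a null set whenever

$$\sum_{j\in J}(K_j-1)>\dim\mathcal M_J.$$

This holds in (a) because $2|J|>|J|$. It holds in (b) because $(p+3)|J|>p+1+|J|$. Fubini's theorem and a countable union over $J$ and the orders prove both identification claims.

**Rank.** Take $\beta=\beta^*$. Let $h_i=1\{X_i>c_{i1}\}$ for $i\le q$ and $h_i=X_i$ for $i>q$. The gradients of $EF_\beta$ and of the $E[F_\beta h_i]$ are sums of gradients of cell probabilities. Their determinant is

$$W^{p+1}\det\big(\operatorname{Cov}_w(h_i,X_j)\big)_{i,j\le p},$$

which is analytic in $(c_{11},\dots,c_{q1})$. Hoeffding's covariance identity gives the absolutely convergent integral

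$$\int\operatorname{Cov}_w(1\{X_i>t\},X_j)\,dt=\operatorname{Cov}_w(X_i,X_j).$$

By multilinearity, the determinant integrates over $\mathbb R^q$ to $W^{p+1}\det\operatorname{Cov}_w(X)>0$. Being analytic and not identically zero, it is nonzero almost everywhere. ∎

### A2. Proof of Theorem 2

A trigonometric polynomial means a finite real linear combination of functions $\cos(\omega^Tx)$ and $\sin(\omega^Tx)$, with arbitrary real frequencies.

**Lemma 1.**

(i) Let $\mu$ be a finite measure on a Euclidean space, and let $\psi_1,\dots,\psi_L$ be linearly independent in $L^2(\mu)$. The integrals $\int u\psi_l\,d\mu$ can be prescribed arbitrarily by choosing a trigonometric polynomial $u$.

(ii) Let boxes $C_1,\dots,C_L$ partition a Euclidean space, let $\Delta$ be bounded and continuous, and let $d\in\mathbb R^L$. Suppose that in the interior of each $C_l$, either $\Delta$ takes both signs or $d_l\Delta>0$ somewhere. Then some finite positive combination $f$ of Gaussian densities satisfies $\int_{C_l}\Delta f=d_l$ for all $l$.

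*Proof.* If (i) failed, a nonzero combination of the measures $\psi_l\,d\mu$ would have zero Fourier transform.

In (ii), the attainable vectors form a convex cone. Concentrating a Gaussian at an interior point $x\in C_l$ shows that the closure of the cone contains $\Delta(x)$ times the $l$th unit vector. The closure thus contains a neighborhood of $d$. A convex subset of $\mathbb R^L$ contains the interior of its closure. ∎

It suffices to treat the largest $K_1$ in each part. Indeed, deleting cutpoints preserves equality of tables and maps open sets to open sets. Put $N=K_1-1$.

**Parts (a) and (b).** Let $z=(x_4,\dots,x_p)$, which is empty if $p=3$. Define functions indexed by $\lambda\in\mathbb R^N$:

$$\begin{aligned}
\text{(a)}\quad&\Delta_\lambda(s,z)=\sigma(ts)-\sigma(0),&&\lambda=t,&&\lambda^\circ=1;\\
\text{(b)}\quad&\Delta_\lambda(s,z)=\sigma(a+ts+\gamma^Tz)-\sigma(a-ts+\gamma^Tz),&&\lambda=(a,t,\gamma),&&\lambda^\circ=(1,1,0).
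\end{aligned}$$

Both are odd in $s$. At $\lambda^\circ$, the function $\Delta$ and its $N$ partial derivatives are linearly independent. To see this, let $s\to\infty$. Then $\Delta$ has a nonzero limit, and $\partial_t\Delta$ has exact order $se^{-s}$. The remaining derivatives in (b) are the entries of $(1,z)$ times $\sigma'(1+s)-\sigma'(1-s)$, which has exact order $e^{-s}$.

Let $\varphi$ be the standard normal density in $(s,x_2,\dots,x_p)$. By Lemma 1(i), choose trigonometric polynomials $u_l(s,z)$ such that $\psi(\lambda)=(E_\varphi[u_l\Delta_\lambda])_{l\le N}$ satisfies $\psi(\lambda^\circ)=0$ and $D\psi(\lambda^\circ)=I$. Give $(S,X_2,\dots,X_p)$ the density

$$\varphi\cdot\Big\{1+\varepsilon\sum_{l=1}^Nu_l(s,z)\sin(lx_2)\sin(lx_3)\Big\},$$

where $\varepsilon>0$ is small enough that the expression in braces exceeds $1/2$.

Put $V=X_2+X_3$ and $X_1=S+LV$, with $L>0$ to be chosen. Then $X$ satisfies C1 and C2. Since $S$ is linear in $X$, we have $\Delta_\lambda(S,Z)=F_{\tilde\beta}(X)-F_\beta(X)$ for two vectors that are distinct when $t\ne0$. In (a), $\beta=0$.

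Integrating out either $x_2$ or $x_3$ removes the perturbation. Thus $(S,X_2,Z)$ and $(S,X_3,Z)$ are standard normal. Oddness in $S$ gives $E[\Delta_\lambda\mid X_j]=0$ for every $\lambda$ and every $j\ge2$. The prevalences and all tables for $X_2,\dots,X_p$ therefore agree.

For the remaining table, note that $E[\Delta_\lambda1\{V>y\}]=\varepsilon\sum_lk_l(y)\psi_l(\lambda)$, where

$$k_l(y)=E_\varphi[\sin(lX_2)\sin(lX_3)1\{V>y\}]=\tfrac12E_\varphi[(e^{-l^2}-\cos lV)1\{V>y\}].$$

Differentiation shows that the $k_l$ are linearly independent. Hence $A=(\varepsilon k_l(y_i^\circ))_{i,l}$ is invertible for some $y^\circ\in\mathbb R^N$. At the cutpoints $c_{1i}=Ly_i$, the discrepancies between the two models are

$$d_i(\lambda)=E[\Delta_\lambda1\{V+S/L>y_i\}].$$

Since $|\Delta_\lambda|\le1$, we have $A^{-1}d\to\psi$ uniformly in $\lambda$ as $L\to\infty$ and $y\to y^\circ$.

Choose $r\in(0,1)$ such that $\|\psi(\lambda)-(\lambda-\lambda^\circ)\|\le r/2$ on the closed ball of radius $r$ around $\lambda^\circ$. Fix a large $L$. For all $y$ near $y^\circ$, the map $\lambda\mapsto\lambda-A^{-1}d(\lambda)$ sends this ball into itself. Brouwer's theorem gives a point with $d(\lambda)=0$ and $t>0$. This proves (a) and (b).

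**Part (c).** Now $N=p+2$. Write $x=x_1$ and $z=(x_2,\dots,x_p)$. Choose $N$ distinct cutpoints in $(0,1)$, with ordered intervals $I_0,\dots,I_N$. Equality of tables is the system

$$E[(F_{\tilde\beta}-F_\beta)\,g]=0,\qquad g=(1_{I_0}(x),\dots,1_{I_N}(x),z),\tag{4}$$

of $2p+2$ equations in $2p+2$ unknowns. We construct a distribution for which (4) has a nonsingular solution at the pair with

$$\Delta=F_{\tilde\beta}-F_\beta=\sigma(2x-x_2-x_3)-\sigma(x).$$

The implicit function theorem then gives distinct vectors with the same tables at all nearby cutpoints.

First prescribe the integrals of $\Delta f$ over $I_k\times\{z\}$ as follows, for every value of $(x_4,\dots,x_p)$.

| $(x_2,x_3)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $k<N$ | $3$ | $-1$ | $-1$ | $-1$ |
| $k=N$ | $1$ | $-2N-1$ | $-2N-1$ | $4N+1$ |

These values satisfy (4). The sign of $\Delta$ is that of $x-x_2-x_3$. In the first column, $\Delta$ changes sign inside $I_0$ and is positive on the other intervals. In the other columns, it changes sign inside $I_N$ and is negative on the other intervals. Lemma 1(ii), applied for each $z$, therefore gives such an $f$.

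Next we perturb $f$. For each $z$, the five functions

$$\Delta,\quad\sigma'(x),\quad x\sigma'(x),\quad\sigma'(2x-x_2-x_3),\quad x\sigma'(2x-x_2-x_3)$$

are linearly independent on every interval. Indeed, a linear relation would extend meromorphically. The two derivatives have disjoint infinite sets of double poles, whereas $\Delta$ has only simple poles.

By Lemma 1(i), there is a function $u$, trigonometric in $x$ for each $z$, such that $\Delta uf$ integrates to zero on every $I_k\times\{z\}$ while the other four integrals take prescribed values. The integral of $uf\,\nabla_{(\beta,\tilde\beta)}\Delta$ over this cell can thus be any vector of the form

$$v=(a,b,az;\ \tilde a,\tilde b,\tilde az).$$

Let $z^{(1)}=0$, and for $j\ge2$ let $z^{(j)}$ be the pattern in which only $x_j$ equals one. Take

- $a=1$ on the cells $(k,z)=(j-1,z^{(j)})$, for $j=1,\dots,p$;
- $\tilde a=1$ on the cells $(j,z^{(j)})$, for $j=1,\dots,p$;
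- $b=1$ on $(p+1,0)$ and $\tilde b=1$ on $(p+2,0)$.

Set all other values to zero. The $2p+2$ nonzero vectors $v$ form a basis. So do the corresponding values $g=(e_k,z)$. They include $(e_0,0)$, $(e_{p+1},0)$ and $(e_{p+2},0)$, their differences give $(e_j-e_{j-1},0)$ for $j\le p$, and hence their span also contains every $(0,z^{(j)})$.

Therefore $A_1=\sum gv^T$ is invertible. Under $(1+\varepsilon u)f$, system (4) still holds and its Jacobian has the form $A_0+\varepsilon A_1$. This is invertible for all but finitely many $\varepsilon$. Taking such an $\varepsilon$ small and normalizing gives a density that satisfies C1 and C2. ∎

### A3. Proof of Theorem 3

The difference $F_{\tilde\beta}-F_\beta$ has the sign of the affine function $\ell(x)=(\tilde\beta-\beta)^T\bar x$.

(a) Let $\beta\ne\tilde\beta$, and let $v$ be a vertex of the full table. We may assume $\ell(v)\ge0$. Among the $2^p$ cells meeting at $v$, choose one in which $x_j-v_j$ has the sign of the $j$th slope of $\ell$ whenever that slope is nonzero. Then $\ell>0$ in its interior, so the two probabilities (1) differ.

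(b) Form a common refining grid with $K_j\ge2$ categories for each covariate. Let $t$ exceed the sum of the largest cutpoints, and take $\tilde\beta=\beta^*+(-t,1,\dots,1)^T$. Then $\ell$ changes sign inside every cell that has a coordinate in its top category. It is negative on all other cells.

Put $a_j(k)=1$ for $k<K_j$ and $a_j(K_j)=1-K_j$. Define

$$d(k_1,\dots,k_p)=-\prod_ja_j(k_j).$$

This equals $-1$ on the cells without a top coordinate, so Lemma 1(ii) realizes $d$ by a multiple of a Gaussian mixture. The sum of $d$ over any one index is zero. Each given table omits a covariate, so the two models agree on all its cells. ∎

### A4. Proof of Theorem 4

We use that $\sigma'$ is log-concave, that $e^{-|t|}/4\le\sigma'(t)\le1/4$, and that $|\sigma''|,|\sigma'''|\le1$. We also use that convolution preserves log-concavity. The following lemma is an explicit form of the monotonicity theorem of Efron (1965); see Saumard and Wellner (2018) for related results.

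**Lemma 2.** Let $R$ be centered and log-concave, possibly identically zero. Put $\mu(t)=E[(t+R)\sigma'(t+R)]/E\sigma'(t+R)$. For $-A\le t_1<t_2\le A$,

$$\mu(t_2)-\mu(t_1)\ge e^{-2A-3E|R|}(t_2-t_1).$$

*Proof.* By adding a small independent Gaussian and passing to the limit, we may assume that $R$ has a smooth density $e^{-V}$ with $V$ convex. Let $\tilde R$ be an independent copy, and put

$$\zeta=\tfrac12(R-\tilde R)\{V'(R)-V'(\tilde R)\}\ge0,\qquad a(u)=\frac{\sigma'(t+u)}{E\sigma'(t+R)}\ge e^{-|t|-|u|}.$$

Differentiating the ratio $\int s\sigma'(s)e^{-V(s-t)}ds\big/\int\sigma'(s)e^{-V(s-t)}ds$ gives $\mu'(t)=E[\zeta a(R)a(\tilde R)]$.

Integration by parts gives $EV'(R)=0$, $E[RV'(R)]=1$ and $E[R|R|V'(R)]=2E|R|$. Hence $E\zeta=1$ and $E[\zeta|R|]=\frac32E|R|$. Jensen's inequality under the probability measure $\zeta\,dP$ yields $\mu'(t)\ge e^{-2|t|-3E|R|}$. ∎

Below, $c_0>0$ and $C$ depend only on $B$ and $\kappa$. Suppose first that $\|\beta\|\le B$ and that all slopes $b=(\beta_1,\dots,\beta_p)^T$ are positive. By Jensen's inequality, $e^{-B}/4\le W\le1/4$. Define $H_{ij}=\operatorname{Cov}_w(g_i,X_j)$. We claim that

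$$-Cb_ib_j\le H_{ij}\le0\quad(i\ne j),\qquad(Hb)_i\ge c_0b_i.\tag{5}$$

**Off-diagonal entries.** Under the reweighted law, $(X_i,X_j)$ has density proportional to $f_i(x)f_j(y)\omega(b_ix+b_jy)$, where $f_i,f_j$ are the marginal densities and $\omega$ is log-concave. For $x'>x$, the ratio $\omega(b_ix'+b_jy)/\omega(b_ix+b_jy)$ is nonincreasing in $y$. Hence $E_w[X_j\mid X_i=x]$ is nonincreasing, and $H_{ij}\le0$.

For the lower bound, compare $w$ with its values when $X_i$, $X_j$ or both are set to zero. Independence, centering and the bounds on $\sigma''$ and $\sigma'''$ give

$$|E[wg_i]|\le b_i,\qquad|E[wX_j]|\le b_j,\qquad|E[wg_iX_j]|\le b_ib_j.\tag{6}$$

Thus $|H_{ij}|\le Cb_ib_j$.

**Row sums.** Apply Lemma 2 with $R=\sum_{j\ne i}b_jX_j$. If $P_i$ is the reweighted law of $X_i$, then

$$(Hb)_i=\iint_{x>c_i\ge y}\{\mu(\beta_0+b_ix)-\mu(\beta_0+b_iy)\}\,dP_i(x)\,dP_i(y).$$

The integrand is nonnegative. Let $L=2/\sqrt\kappa$. A log-concave density with variance one is at most one (Lovász and Vempala, 2007, Lemma 5.5). Together with Chebyshev's inequality, this shows that $(c_i+\kappa/4,L]$ and $[-L,c_i]$ each have probability at least $\kappa/2$. On these intervals, the density of $P_i$ is at least $e^{-B(L+2)}f_i$. Restricting the integral to them and using Lemma 2 proves (5).

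**Inverting the Jacobian.** Let $D$ be the diagonal part of $H$. By (5), $D_{ii}\ge c_0$. Given $x$, put $y=Hx$ and $z=x-D^{-1}y$. Then $Hz=(D-H)D^{-1}y$, so $|(Hz)_i|\le Cb_i\|y\|$.

At an index attaining $t=\max_i|z_i|/b_i$, (5) gives $|(Hz)_i|\ge t(Hb)_i\ge tc_0b_i$. Thus $t\le C\|y\|$, and $\|x\|\le\|y\|/c_0+Bt\le C\|Hx\|$.

The derivatives of $T$ in a direction $(x_0,x)$ are

$$\dot T_0=Wx_0+E[wX]^Tx,\qquad\dot T_i=W(Hx)_i+E_w[g_i]\dot T_0.\tag{7}$$

Together with (6), this gives

$$\|v\|\le C\|DT(\beta)v\|\quad\text{for all }v\in\mathbb R^{p+1}.\tag{8}$$

Reflecting covariates extends (8) to negative slopes. Continuity extends it to zero slopes.

**Part (a).** We use a maximum principle familiar from the inversion of demand systems (Berry, Gandhi and Haile, 2013). Suppose $T(\beta)=T(\tilde\beta)$. By independence, $T_j(\beta)$ has the sign of $\beta_j$ for $j\ge1$. After deleting and reflecting covariates, we may therefore assume that all slopes of both vectors are positive.

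Put $v_j=\log(\tilde b_j/b_j)$. Join the two vectors by the path $b_j(s)=b_je^{sv_j}$, choosing the intercept to keep $T_0$ constant. If $v\ne0$, let $i$ maximize $|v_i|$, and interchange the vectors if necessary so that $v_i>0$. By (5) and (7),

$$\frac{dT_i}{ds}=W\sum_jH_{ij}b_j(s)v_j\ge Wv_i\,(Hb(s))_i>0,$$

a contradiction. Thus the slopes agree, and $T_0$ determines the intercept.

**Part (b).** Let $C_1$ be the constant in (8) for radius $B+2$, and put $d=T(\tilde\beta)-T(\beta)$. If $C_1\|d\|\le1$, solve

$$\dot\beta(s)=DT(\beta(s))^{-1}d,\qquad\beta(0)=\beta.$$

The speed is at most $C_1\|d\|$, so the solution exists on $[0,1]$ and stays in the ball of radius $B+1$. By (a), $\beta(1)=\tilde\beta$, and hence $\|\beta-\tilde\beta\|\le C_1\|d\|$. If $C_1\|d\|>1$, then $\|\beta-\tilde\beta\|\le2B\le2BC_1\|d\|$.

**Part (c).** By (b) and the definition of $\hat\beta$,

$$\|\hat\beta-\beta^*\|\le C\Big\{\|\hat T-T(\beta^*)\|+\sup_\beta\|T_n(\beta)-T(\beta)\|\Big\}.$$

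Each coordinate of $\hat T$ has mean squared error $O(1/m)$, which bounds the first term.

For the second term we may assume $n\ge p$, since the error is always at most $2B$. Replacing sample centering by population centering costs at most $\sqrt{p/n}$ in expectation. Let $G$ be the $n\times(p+1)$ matrix whose rows are the survey values of $(1,g_1,\dots,g_p)$. Each $F_\beta$ is an average of indicators of halfspaces. By symmetrization, the remaining expected supremum is at most

$$\frac4nE\max_{v\in\mathcal N}Z_v,\qquad Z_v=\sup_{A\text{ halfspace}}\Big|\sum_{k=1}^n\epsilon_k(Gv)_k1_A(X^{(k)})\Big|.$$

Here the $\epsilon_k$ are independent random signs, and $\mathcal N$ is a $1/2$-net of the unit sphere with at most $5^{p+1}$ points.

Halfspaces have VC dimension $p+1$. Conditionally on the survey, the entropy bound for VC classes and Dudley's inequality give $E_\epsilon Z_v\le C\sqrt p\,\|Gv\|$ (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). By bounded differences, $Z_v-E_\epsilon Z_v$ is sub-Gaussian with scale $\|Gv\|$. Hence $E_\epsilon\max_vZ_v\le C\sqrt p\,\|G\|_{\rm op}$.

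Apart from its constant column, $G$ has independent, centered and bounded entries. So $E\|G\|_{\rm op}\le C(\sqrt n+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5). This proves (c).

**Part (d).** This is the standard Assouad argument. Take intercept zero and slopes $\pm\delta$, where $\delta=\min(1,B)/\sqrt m$. Changing one sign gives Kullback–Leibler divergence at most $m(2\delta)^2/8\le1/2$, and so total variation distance at most $1/2$. For some sign vector, the expected number of wrongly estimated signs is therefore at least $p/4$. An estimate with $k$ wrong signs has error at least $\delta\sqrt k\ge\delta k/\sqrt p$. ∎

### A5. Proof of Theorem 5

By an affine change of each covariate, assume $X\sim N(0,R)$ with $R$ a correlation matrix. If $R=I$, Theorem 4(a) applies. Suppose $R\ne I$, and put $\Omega=R^{-1}$ and $Q(\rho)=\rho^T\Omega\rho$. Note that $Q(\rho)\ge\rho_j^2$ for every $j$.

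If $s>0$ and $Q(\rho)=1$, the vector $\beta=(0,s\Omega\rho)$ has linear predictor $sU$, where $U$ is standard normal and $\operatorname{Corr}(U,X_j)=\rho_j$. Its prevalence is $1/2$. Its $j$th table is determined by $h(s,\rho_j,c_j)$, where

$$h(s,r,t)=E[\{\sigma(sU)-\tfrac12\}1\{V>t\}]$$

for a standard normal pair $(U,V)$ with correlation $r\in[0,1]$.

The function $h$ is continuous and vanishes when $sr=0$. For $s>0$ it increases strictly in $r$, because bivariate normal orthant probabilities do. For $r>0$ it increases strictly in $s$, as is seen by pairing $U=u$ with $U=-u$. Also, $h(s,r,0)\to\arcsin(r)/(2\pi)$ as $s\to\infty$.

**Choosing correlations.** Relabel so that $\Omega_{12}\ne0$. For small $\delta>0$, the vector $\rho=(-\delta\operatorname{sign}\Omega_{12},1,0,\dots,0)^T$ satisfies $\rho_1(\Omega\rho)_1<0$. After perturbing, rescaling and reflecting covariates, we obtain a positive vector $\rho^*$ with $Q(\rho^*)=1$ and $(\Omega\rho^*)_1<0$.

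Multiply its first coordinate by $1+\eta$ and the others by $1+\eta^2$. For small $\eta>0$, this gives $\rho^\circ$ with

$$\rho_j^\circ>\rho_j^*>0\quad\text{for all }j,\qquad Q(\rho^\circ)<1=Q(\rho^*).\tag{9}$$

**Choosing cutpoints.** Take $s^\circ$ so large that $h(s^\circ,\rho_j^\circ,0)>\arcsin(\rho_j^*)/(2\pi)$ for all $j$. Then take $s^*$ with $s^*\rho_j^*>s^\circ\rho_j^\circ$ for all $j$, and put $\beta^*=(0,s^*\Omega\rho^*)$. For $x\ge0$,

$$\tfrac14e^{-srx}\le E[\sigma(-sU)\mid V=x]\le e^{-srx+s^2/2}.$$

Consequently $h(s^\circ,\rho_j^\circ,t)-h(s^*,\rho_j^*,t)$ is negative for large $t$. It is positive at $t=0$, so it vanishes at some $c_j^\circ$.

**Constructing the competing vector.** For $c$ near $c^\circ$, define $\rho_j(s)$ by

$$h(s,\rho_j(s),c_j)=h(s^*,\rho_j^*,c_j).$$

The solution at $s=s^\circ$ is close to $\rho^\circ$, so $Q(\rho(s^\circ))<1$. As $s$ decreases, each $\rho_j(s)$ increases continuously and reaches one at a positive value of $s$. When the first coordinate to do so reaches one, $Q\ge1$. Hence $Q(\rho(s))=1$ for some $s\in(0,s^\circ)$.

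The vector $\tilde\beta=(0,s\Omega\rho(s))$ produces the same tables as $\beta^*$. The two are distinct because their linear predictors have standard deviations $s<s^*$.

**Reversing a sign when $p=2$.** After a reflection, $R_{12}=\cos\alpha$ with $0<\alpha<\pi/2$. Choose $0<\delta<\min(\alpha,\pi/2-\alpha)$, and replace the choice in the first step by

$$\rho^*=(\cos\delta,\ \cos(\alpha+\delta))^T,\qquad\rho^\circ=(1-\eta)(\cos(\delta/2),\ \cos(\alpha-\delta/2))^T.$$

For small $\eta>0$, (9) holds and $\rho_2^\circ>R_{12}$. The second slope has the sign of $\rho_2-R_{12}\rho_1$. At $\rho^*$ this equals $-\sin\alpha\sin\delta<0$. For the competing vector it is positive, since $\rho_2(s)\ge\rho_2(s^\circ)>R_{12}$ and $\rho_1(s)\le1$. ∎
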